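# The price of dropped compute: tight iteration bounds for synchronous training under worst-case drops

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background.** *DropCompute* gives each of $N$ workers $M$ micro-batches and discards whatever is unfinished at a deadline. Its convergence guarantee matches that of SGD without drops, provided the batch size is a stopping time. This condition can fail when the discarded data influence the drops.

**Results.** We assume only a drop rate: in each iteration, an adversary who sees the submitted samples drops at most a fraction $\delta\le 1/8$ of the work. We consider smooth non-convex losses with bounded gradient variance, in unrestricted dimension, and determine up to a universal constant how many iterations are needed to reach a small gradient. The lower bound covers randomized first-order algorithms that may replicate and recompute samples. When $NM$ is the critical batch size and $\delta$ is fixed, the optimal slowdown is
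$$\Theta\Big(\log^* N+\frac{\log N}{\log 2M}\Big).$$
Under mean-squared smoothness, this cost is additive instead of multiplicative.

## 1 Introduction

Giladi et al. (2023) proposed *DropCompute*, which cuts gradient accumulation short at a deadline so that no worker delays the synchronization. They proved that it converges at the usual rate in the number of completed samples. They also suggested three ways to make up for the lost samples: extra steps, a larger batch, and re-computation.

Their proof assumes that each batch size is a stopping time. A deadline need not produce one, because the micro-batch that crosses the deadline helps to decide that it is discarded. What the method controls directly is the *drop rate*. We ask how much of the guarantee any compensation method can recover from the drop rate alone.

Let $\sigma^2$ be the gradient variance and $\varepsilon$ the target gradient norm. Call $n=1+\sigma^2/\varepsilon^2$ the *critical batch size*, since linear speedup ends there. All our results concern adversarial drops at a rate $\delta\le1/8$, and the bounds on training assume that $\varepsilon$ is small. We prove the following.

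- **The optimal iteration count** for smooth non-convex losses with bounded variance, for all $N$, $M$ and $n$ (Theorem 4.1). At $NM=n$ and fixed $\delta$, more accumulations reduce the slowdown from $\log N$ to $\log^*N$, and no further.
- **A sharp count for one gradient.** If $M\ge N^c$ and $c,\delta$ are fixed, matching the accuracy of one undropped batch takes $\log^*N\pm O(1)$ iterations (Corollary 4.1).
- **Limits of simpler remedies** on the same class of losses. Without replication, the speedup over one worker is $O(1/\delta)$ when $n\ge M$ (Corollary 4.2). Local steps do not help against a fully informed adversary when $n$ exceeds a constant multiple of $M/\delta$ (Theorem 4.2).
- **The optimal count under mean-squared smoothness**, where the cost of drops is paid only once (Theorem 4.3).

## 2 Related Work

**Redundancy methods.** Exact gradient coding tolerates $\delta N$ stragglers by placing each sample on more than $\delta N$ workers, which is necessary within one round (Tandon et al., 2017). Approximate codes use less redundancy (Charles et al., 2017), but their guarantees against adversarial stragglers stop at a noise floor (Glasgow and Wootters, 2021). Krishnan et al. (2023) save work by reattempting tasks, for restricted straggler patterns. Our lower bound exposes every completed gradient to the algorithm, so it also applies to codes that combine these gradients.

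**Task completion.** Spreading unfinished tasks evenly over the processors is classical (Kanellakis and Shvartsman, 1992). Here it gives a logarithmic overhead. Our better assignment is a disperser, obtained by the standard counting argument (see Radhakrishnan and Ta-Shma, 2000). Tower-like growth of redundancy also appears in parallel load balancing (Lenzen and Wattenhofer, 2011). Lower bounds for completing tasks do not imply ours, because an optimizer may abandon samples and draw new ones.

**Stochastic optimization.** Optimal time complexities and timeout methods are known for compute times that do not depend on the samples (Tyurin and Richtárik, 2023; Maranjyan et al., 2024). Deadline bias is classical in simulation (Glynn and Heidelberger, 1991). Dahan et al. (2026) and Jiang et al. (2026) give algorithms for data-dependent delays. Theorem 4.3 uses the estimator and error decomposition of Jiang et al., which build on Cutkosky and Orabona (2019). We add a queue that controls the missing terms.

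Our hard loss adapts those of Carmon et al. (2020) and Arjevani et al. (2023). The main new ingredient is an adversary that hides the informative samples without revealing which ones they are. To our knowledge, the optimal iteration count under a drop-rate constraint was not known.

## 3 Recovering Dropped Compute

### 3.1 Problem setup

We minimize $\mathcal L(\theta)=\mathbb E_{z\sim\mathcal D}\,\ell(z,\theta)$. Every worker can access the same i.i.d. samples $z_1,z_2,\dots$, each of which stands for one micro-batch. Samples are accessed only through *queries*: the query $(i,\theta)$ returns $\ell(z_i,\theta)$ and $\nabla\ell(z_i,\theta)$.

Fix $0<\delta\le1/8$, and write
$$B=NM,\qquad A=M/\delta\ge 8 .$$
An *iteration* has three stages.

1. The algorithm gives each worker an ordered list of $M$ queries. Points may differ, and samples may be repeated within or across iterations.
2. The adversary deletes a suffix of each list, at most $\delta B$ queries in total. It knows the problem, the queries so far, and the samples they mention. It may randomize.
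3. The algorithm receives all surviving answers.

Let $S^*$ be the least number of iterations after which some randomized algorithm outputs $\bar\theta$ with $\mathbb E\|\nabla\mathcal L(\bar\theta)\|^2\le\varepsilon^2$. The guarantee must hold in every dimension, for every loss in the class considered, and against every adversary. The algorithm knows the parameters of the class.

Let $\log^*x$ be the number of applications of $\ln$ needed to bring $x$ to at most $1$. For $u\ge1$, define
$$\kappa(u)=\frac{\max\{1,B/u\}}{\delta},\qquad I(u)=\big(\log^*N-\log^*\kappa(u)\big)_+,$$
$$H(u)=1+\frac uB+\frac{\ln u}{\ln A}+I(u). \tag{1}$$
Multiplying $u$ by a constant changes $H(u)$ by at most a constant factor. Hidden constants are universal unless stated otherwise.

### 3.2 Our method: escalating re-computation

As fewer queries remain pending, each can be copied more often. The next lemma quantifies the gain.

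**Lemma 3.1.** *Suppose $u\le B$ queries are pending, and let $\rho=B/u$. Some assignment leaves at most*
$$u\cdot\min\Big\{2\delta,\ \max\{e^{1-\rho/8},\,16/\sqrt A\}\Big\}$$
*of them pending after one iteration, whatever is dropped.*

> **Algorithm 1: Escalating re-computation**
>
> **Input:** a set $U$ of queries. While $U$ is not empty:
>
> 1. If $|U|>B$, submit $B$ distinct queries of $U$.
> 2. If $M/2<|U|\le B$, use the assignment of Lemma 3.1.
> 3. If $|U|\le M/2$, put all of $U$ at the head of every list.
> 4. Remove the answered queries from $U$.

Unused slots are always filled with copies of pending queries.

**Lemma 3.2.** *Against every adversary, Algorithm 1 answers $u$ queries in at most*
$$\frac{8u}{7B}+\frac{6\ln u}{\ln A}+I(u)+6$$
*iterations.*

Both lemmas are proved in Appendix A. They allow any mini-batch optimizer to follow its undropped trajectory exactly. We show next that, for smooth losses, no algorithm does better by more than a constant factor.

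## 4 Method Analysis

### 4.1 Convergence under worst-case drops

**Assumption 4.1.**

1. *Smoothness:* $\nabla\mathcal L$ is $L$-Lipschitz, and $\mathcal L(0)-\inf\mathcal L\le\Delta$.
2. *Unbiasedness:* $\mathbb E\nabla\ell(z,\theta)=\nabla\mathcal L(\theta)$ for all $\theta$.
3. *Bounded variance:* $\mathbb E\|\nabla\ell(z,\theta)-\nabla\mathcal L(\theta)\|^2\le\sigma^2$ for all $\theta$.

These are the properties of the loss used in the non-convex proof of Giladi et al. Section 4.4 treats smoothness of the sample losses. Throughout, $n=1+\sigma^2/\varepsilon^2$, and $c_0>0$ is a small universal constant.

**Theorem 4.1.** *Under Assumption 4.1, for all $N,M\ge1$, $0<\delta\le1/8$ and $\varepsilon^2\le c_0L\Delta$,*
$$S^*=\Theta\Big(\frac{L\Delta}{\varepsilon^2}\,H(n)\Big).$$

The first two terms of (1) give the rate of Giladi et al. for stopping times. The last two are the price of removing that assumption. For $B=n$, fixed $\delta$ and $N\ge2$, the slowdown is $\Theta(\log^*N+\log N/\log 2M)$. Exact gradient coding multiplies the work by $\Theta(N)$ in this regime.

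| Accumulations $M$ | Optimal slowdown |
|---|---|
| constant | $\Theta(\log N)$ |
| $(\log N)^{\Theta(1)}$ | $\Theta(\log N/\log\log N)$ |
| at least $N^{1/\log^*N}$ | $\Theta(\log^*N)$ |

The upper bounds of this section are proved in Appendix A, and the lower bounds in Appendix B.

### 4.2 Where the overhead comes from

Bounded variance allows a fraction $p\approx1/n$ of the samples to carry all the information about the next descent direction. The adversary wants to drop these samples. If it drops only them, the algorithm identifies and replicates them. The following game isolates this conflict.

**The search game.** Each index is *marked* independently with probability $p$. In each round, a searcher who cannot see the marks gives every worker a list of $M$ indices. The adversary sees the marks of the submitted indices. It either *concedes*, or *silences* a set of at most $\delta N$ workers that includes every worker holding a marked index. The searcher sees this set. The *length* of the game is the round of the concession.

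**Lemma 4.1.** *There are an adversary and an integer*
$$K\ge\max\Big\{1,\ \frac1{2pB},\ \frac{\ln(1/p)}{4\ln A},\ I(1/p)-1\Big\}\ge\frac{H(1/p)}9$$
*such that, against every searcher, the length is at least $K$ with probability at least $1/2$. Against searchers that give each index to at most $r$ workers per round, one may also require $K\ge\delta/(2rMp)$.*

The term $I$ has coefficient one in both Lemma 3.2 and Lemma 4.1. This gives an additive estimate.

**Corollary 4.1.** *Let $M\ge N^c$ with $c>0$, let $\sigma>0$, and let $1\le u\le B$ be an integer. Under items 2 and 3 of Assumption 4.1, the optimal number of iterations for estimating $\nabla\mathcal L(0)$ with mean squared error $\sigma^2/u$ is $I(u)\pm O(1+1/c)$.*

### 4.3 Other ways to compensate

**Corollary 4.2.** *In the setting of Theorem 4.1, an algorithm that gives each sample to at most $r$ workers per iteration needs*
$$\Omega\Big(\frac{L\Delta}{\varepsilon^2}\cdot\frac{\delta n}{rM}\Big)$$
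*iterations, however large $N$ is.*

For $n\ge M$, one worker without drops needs $O(L\Delta n/(M\varepsilon^2))$ iterations. The worst-case speedup is therefore $O(r/\delta)$. Extra steps, larger batches and plain re-computation all have $r=1$.

Giladi et al. also combine their method with Local-SGD. To cover such methods, say that *local steps* are allowed if a worker may choose each query using its own earlier answers in the same iteration.

**Theorem 4.2.** *Allow local steps, and let the adversary know all samples and the workers' rules, including their random choices. There is a universal $C_0$ such that Theorem 4.1 still holds whenever $n\ge C_0M/\delta$.*

This includes the case $B=n$ as soon as $\delta N\ge C_0$.

### 4.4 Smooth sample losses

**Theorem 4.3.** *In the setting of Theorem 4.1, assume also that*
$$\mathbb E\|\nabla\ell(z,\theta)-\nabla\ell(z,\theta')\|^2\le L^2\|\theta-\theta'\|^2\quad\text{for all }\theta,\theta'. \tag{2}$$
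*Then*
$$S^*=\Theta\Big(\frac{L\Delta}{\varepsilon^2}\Big(1+\frac{\sqrt n}{B}\Big)+H(n)\Big).$$
*If $B\ge\sqrt n$, the same formula holds for the smaller class in which every $\ell(z,\cdot)$ is $L$-smooth.*

Under (2), only the first batch has to be completed before moving on. Later re-computation runs alongside training.

## 5 Discussion

**Summary.** For smooth non-convex losses, a bound on the drop rate suffices for convergence without an error floor, and $H(n)$ gives the optimal cost. With smoothness of the mean alone, this cost is paid at every descent step. With mean-squared smoothness it is paid once.

**Limitations.** The bounds are worst-case, and they do not contradict the guarantee for stopping times. We count iterations and ignore memory and communication volume. In particular, Algorithm 1 keeps micro-batch gradients separate until duplicates are resolved. The $\log^*N$ term is small at practical scales. Its significance is that no number of accumulations makes the slowdown constant in $N$ at the critical batch size. We report no experiments.

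**Future directions.** We have not treated convex lower bounds, drop rates near one, or tightness for individually smooth losses when $B<\sqrt n$.

# Appendix

## A Upper bounds

### A.1 Proof of Lemma 3.1

We give two assignments and use the better one.

**Even assignment.** Give each query $\lfloor\rho\rfloor\ge\rho/2$ slots. At most $\delta B/(\rho/2)=2\delta u$ queries lose all their slots.

**Spread assignment.** Call the first $\lceil M/2\rceil$ slots of a list its *head*. A worker that does not finish its head loses more than $M/2$ queries. Hence at most $s=\lfloor2\delta N\rfloor\le N/4$ workers fail to finish their heads.

Fill all heads with independent uniform choices from the pending queries. Let
$$v=\big\lceil u\max\{e^{1-\rho/8},16/\sqrt A\}\big\rceil .$$
It suffices to leave at most $v-1$ queries pending, so assume $v\le u$. If $v$ queries remain pending, then some $N-s$ heads avoid all of them. The probability that such queries and heads exist is at most
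$$\binom uv\binom Ns\Big(1-\frac vu\Big)^{3B/8}\le\exp\Big(v\ln\frac{eu}v+2\sqrt\delta N-\frac{3\rho v}8\Big).$$
Here we used $\binom Ns\le(e/2\delta)^{2\delta N}$ and $\sqrt\delta\ln(e/2\delta)\le1$.

The choice of $v$ gives $\ln(eu/v)\le\rho/8$ and $\rho v/8\ge2B/\sqrt A\ge2\sqrt\delta N$. The probability is therefore at most $e^{-\rho v/8}<1$, so some assignment works for all drop patterns. ∎

### A.2 Proof of Lemma 3.2 and the upper bounds in Theorems 4.1 and 4.2

Each iteration of line 1 answers at least $7B/8$ queries, so there are at most $8u/(7B)$ of them. An iteration of line 3 finishes the task, since some worker completes its head.

For line 2, let $y=B/(8|U|)$. Initially $y\ge\delta\kappa(u)/8$, and each iteration multiplies $y$ by at least $1/(2\delta)\ge4$. After three iterations, $y\ge\kappa(u)\ge8$. Each later iteration is of one of two kinds.

- If $e^{1-y}\le16/\sqrt A$, then $|U|$ is multiplied by at most
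$$\min\{1/4,16/\sqrt A\}\le(1/4)^{2/3}(16/\sqrt A)^{1/3}=A^{-1/6}.$$
This happens at most $1+6\ln u/\ln A$ times.
- Otherwise $y$ grows to at least $ye^{y-1}\ge e^y$. After $I(u)+1$ such iterations, $y>N$. Then $|U|<M/8$, and line 3 applies.

Adding the counts proves the lemma.

Now run SGD with step size $1/L$ and batch size $\lceil2n\rceil$, completing each batch with Algorithm 1. The iterates do not depend on the drops. After $T=\lceil4L\Delta/\varepsilon^2\rceil$ steps, a uniformly chosen iterate satisfies the standard bound
$$\mathbb E\|\nabla\mathcal L(\bar\theta)\|^2\le\frac{2L\Delta}T+\frac{\sigma^2}{2n}\le\varepsilon^2.$$
Each step takes $O(H(n))$ iterations. ∎

### A.3 Proof of the upper bound in Theorem 4.3

Set $b=\lceil10\sqrt n\rceil$, $\beta=1/b$, $\eta=1/(5L)$ and $T=\lceil30L\Delta/\varepsilon^2\rceil$. Use Algorithm 1 to compute the average $v_0$ of $\lceil8n\rceil$ gradients at $\theta_0=0$. This takes $O(H(n))$ iterations.

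At step $t\ge1$, after $\theta_t$ is fixed, take $b$ fresh samples and define the corrections
$$D_{t,i}=\nabla\ell(z_{t,i},\theta_t)-(1-\beta)\nabla\ell(z_{t,i},\theta_{t-1}).$$
Their $2b$ queries join a queue. A query created $a$ steps ago has weight $4^a$.

**The queue.** Suppose $u$ queries of total weight $W$ are pending. A *pass* uses $\lceil2u/B\rceil$ iterations, which provide $P\ge2u$ slots. A query of weight $w$ gets $\lceil Pw/(2W)\rceil$ slots, and these numbers sum to at most $P/2+u\le P$. At most $\delta P$ slots are lost, so the weight left pending is at most $2\delta W\le W/4$.

Make two passes per step. If the weight was at most $b$ after the previous step, then it is at most $4b+2b$ before the passes and at most $6b/16\le b$ after them. Thus each step takes $O(1+b/B)$ iterations, and it leaves at most $b4^{-a}$ corrections of age $a$ incomplete.

**The update.** Let $\theta_{t+1}=\theta_t-\eta\hat v_t$, where
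$$\hat v_t=(1-\beta)^tv_0+\frac1b\sum_{s=1}^t(1-\beta)^{t-s}\sum_{i:\ D_{s,i}\text{ complete}}D_{s,i}.$$
Let $v_t$ be the same expression with all corrections included. Put $q_0=0$ and $q_t^2=b^{-1}\sum_i\|D_{t,i}\|^2$. With sums over $0\le t<T$, define
$$G=\sum\mathbb E\|\nabla\mathcal L(\theta_t)\|^2,\qquad V=\sum\mathbb E\|\hat v_t\|^2,\qquad Z=\sum\mathbb Eq_t^2 .$$

Cauchy–Schwarz gives $\|v_t-\hat v_t\|\le\sum_{s\le t}2^{s-t}q_s$ on every run. Hence $\sum\mathbb E\|v_t-\hat v_t\|^2\le4Z$.

The samples of step $t$ are independent of everything before that step. So $\xi_t=v_t-\nabla\mathcal L(\theta_t)$ satisfies
$$\mathbb E\|\xi_t\|^2\le(1-\beta)\mathbb E\|\xi_{t-1}\|^2+\mathbb Eq_t^2/b .$$
Since $\mathbb E\|\xi_0\|^2\le\varepsilon^2/8$ and $b\beta=1$, we get $\sum\mathbb E\|\xi_t\|^2\le T\varepsilon^2/8+Z$.

Write $D_{t,i}$ as $(1-\beta)$ times a gradient difference plus $\beta\nabla\ell(z_{t,i},\theta_t)$. Then (2) gives
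$$10Z\le20L^2\eta^2V+20\beta^2(T\sigma^2+G)\le\tfrac45V+\tfrac15T\varepsilon^2+\tfrac15G .$$
Finally, smoothness gives
$$\mathcal L(\theta_{t+1})\le\mathcal L(\theta_t)-\tfrac\eta2\Big(\|\nabla\mathcal L(\theta_t)\|^2+\tfrac45\|\hat v_t\|^2-\|\hat v_t-\nabla\mathcal L(\theta_t)\|^2\Big).$$
Summing yields $G+\frac45V\le10L\Delta+T\varepsilon^2/4+10Z$. Therefore
$$\tfrac45G\le\big(\tfrac13+\tfrac14+\tfrac15\big)T\varepsilon^2<\tfrac45T\varepsilon^2 .$$
A uniformly chosen iterate meets the target. ∎

## B Lower bounds

### B.1 The hard loss

We use the following result of Carmon et al. (2020, Lemmas 1–3). There is a $C^\infty$ function $h:\mathbb R^2\to\mathbb R$, bounded together with its first two derivatives, such that $h(a,\cdot)=0$ for $|a|\le1/2$. With the convention $x_0=1$, the function $F(x)=\sum_{j=1}^Th(x_{j-1},x_j)$ has these properties:

- $F(0)-\inf F\le12T$, $\ \|\nabla F\|\le23\sqrt T$, and $\|\nabla^2F\|=O(1)$.
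- If $|x_T|<1$, then some $j$ has $|x_j|<1$ and $|\partial_jF(x)|>1$.

Following Arjevani et al. (2023), we add noise at the first unexplored coordinate. Since samples can be reused, each coordinate gets its own random bit.

Fix a $C^\infty$ function $\gamma:\mathbb R\to[0,1]$ that equals $0$ on $[-1/4,1/4]$ and $1$ outside $(-1/2,1/2)$. A sample $z$ consists of independent Bernoulli$(p)$ bits $z[1],\dots,z[T]$. Define
$$s_j(x)=\sum_{i\ge j}\gamma(x_i),\qquad r_j(x)=\big(1-\gamma(s_j(x))\big)h(x_{j-1},x_j),$$
$$f(z,x)=F(x)+\sum_{j=1}^T\Big(\frac{z[j]}p-1\Big)r_j(x).$$

Consider the open set $O_j=\{x:|x_i|<1/4\text{ for all }i\ge j\}$. On it, the terms after the $j$th vanish and $s_j=0$. Thus on $O_j$ the function $f$ equals
$$f_j(z,x)=\varphi_j(z,x)+\frac{z[j]}p\,h(x_{j-1},x_j), \tag{3}$$
where $\varphi_j$ depends only on the first $j-1$ bits and coordinates. We use (3) to define $f_j$ everywhere.

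To hide the coordinates, split the coordinates of $\mathbb R^{Td}$ into $T$ blocks of size $d$. Draw $a_j$ uniformly from block $j$, independently over $j$. Let
$$R=230\sqrt T,\qquad \omega(\theta)=\sqrt{1+\|\theta\|^2/R^2},\qquad x_j(\theta)=\theta_{a_j}/\omega(\theta),$$
$$\hat\ell(z,\theta)=f(z,x(\theta))+\|\theta\|^2/10,\qquad\hat F=\mathbb E_z\hat\ell .$$

**Lemma B.1.** *There is a universal $C\ge1$ such that, for every choice of the $a_j$ and every $\theta$:*

1. *$\hat F(0)-\inf\hat F\le12T$ and $\|\nabla^2\hat F(\theta)\|\le C$.*
2. *$\nabla\hat\ell(z,\theta)$ has variance at most $C^2(1/p-1)$, and $\mathbb E\|\nabla^2\hat\ell(z,\theta)\|^2\le C^2/p$.*
3. *If $|x_T(\theta)|<1$, then $\|\nabla\hat F(\theta)\|>1/3$.*

The hard loss is $\ell(z,\theta)=9\varepsilon\alpha\,\hat\ell(z,\theta/\alpha)$, with
$$\alpha=\frac{9C\varepsilon}L,\qquad T=\Big\lfloor\frac\Delta{108\varepsilon\alpha}\Big\rfloor,\qquad\frac1p=1+\frac{\sigma^2}{81C^2\varepsilon^2}. \tag{4}$$
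It satisfies Assumption 4.1, with $T=\Theta(L\Delta/\varepsilon^2)$ and $1/p=\Theta(n)$. Wherever item 3 applies, $\|\nabla\mathcal L\|>3\varepsilon$. Below we work in the unscaled variables.

### B.2 Proof of the lower bound in Theorem 4.1, and of Corollary 4.2

Take $K$ from Lemma 4.1, and consider an algorithm with $S<TK/4$ iterations. Regard its output as a query of iteration $S+1$, and continue the run with fresh samples.

Define an *ideal run* with phases $j=1,\dots,T$. In phase $j$, queries are answered using $f_j$ in place of $f$. The adversary plays a new search game in which index $i$ is marked if $z_i[j]=1$. Silencing a worker means dropping its whole list, so the budget is respected. When the adversary concedes, it drops nothing, and the next iteration starts phase $j+1$.

**Phases are long.** Condition on all the $a_l$, the algorithm's coins, the adversary's coins in earlier phases, and the first $j-1$ bits of all samples. This fixes the run before phase $j$ and leaves the new marks i.i.d.

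Until the concession, every answered query has $z[j]=0$. By (3), its answer is determined by the query. The algorithm is thus a searcher, and phase $j$ has length at least $K$ with probability at least $1/2$. A phase that never starts counts as long.

By Markov's inequality applied to the number of short phases, at least $T/4$ phases are long with probability at least $1/3$. On this event, iteration $S+1$ lies in one of the $T$ phases.

**The ideal run is the real run.** By (3), no returned answer depends on $a_l$ before the last iteration of phase $l$. Fix a query slot. The event that it belongs to a phase $j\le l$, and its point $\theta$ on that event, are therefore independent of $a_l$.

Since $\|\theta/\omega(\theta)\|<R$, at most $16R^2$ coordinates of this vector have magnitude $1/4$ or more. So the probability that the slot belongs to a phase $j\le l$ and has $|x_l(\theta)|\ge1/4$ is at most $16R^2/d$.

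Choose $d$ so that $(SB+1)T\cdot16R^2/d\le1/12$. With probability at least $11/12$, every query up to and including the output then lies in $O_j$, where $j$ is its phase. On this event the ideal and real runs agree.

**Conclusion.** With probability at least $1/3-1/12=1/4$, the real output has $|x_T|<1/4$. Hence $\mathbb E\|\nabla\mathcal L(\bar\theta)\|^2\ge9\varepsilon^2/4$, and the same holds for some fixed choice of the $a_l$. Therefore $S^*\ge TK/4$. The two bounds on $K$ in Lemma 4.1 give the theorem and the corollary. ∎

### B.3 Proof of the lower bound in Theorem 4.3, and of Corollary 4.1

We use one instance for each term.

**The term $H(n)$.** Let $a=\pm1$ be uniform, and let $z$ be Bernoulli$(p)$ with $1/p=1+\sigma^2/(9\varepsilon^2)$. On $\mathbb R$, set
$$\ell(z,\theta)=L\theta^2/2-3\varepsilon a\theta z/p .$$
Every sample loss is $L$-smooth, the variance is $\sigma^2$, and the initial gap is $9\varepsilon^2/(2L)\le\Delta$. Play the search game with marks $z_i$. If $S<K$, then with probability at least $1/2$ the adversary has not conceded. This event, and the output on it, are independent of $a$. Since $\nabla\mathcal L(\theta)=L\theta-3\varepsilon a$, the expected squared gradient is at least $9\varepsilon^2/2$. Thus $S^*\ge K=\Omega(H(n))$.

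**The term $L\Delta/\varepsilon^2$.** Apply Section B.2 with $p=1$. There is a single sample loss, and it is $L$-smooth. These first two instances already prove the last sentence of Theorem 4.3.

**The term $L\Delta\sqrt n/(B\varepsilon^2)$.** In (4), replace $\alpha$ by $9C\varepsilon/(L\sqrt p)$. Integrating the Hessian along segments and using item 2 of Lemma B.1 gives (2). If $T\ge1$, then $T=\Theta(L\Delta/(\varepsilon^2\sqrt n))$, and Section B.2 gives $S^*=\Omega(Tn/B)$, as required. If $T=0$, then $L\Delta/\varepsilon^2=O(\sqrt n)$. The term is then $O(n/B)$, which the first instance covers.

**Corollary 4.1.** For the upper bound, average $u$ gradients using Lemma 3.2, and note that $\ln u/\ln A\le1+1/c$. For the lower bound, use the first instance with $\varepsilon^2=\sigma^2/u$. The same argument shows that estimating $\nabla\mathcal L(0)=-3\varepsilon a$ needs $K$ iterations. Since $\kappa(1/p)\le9\kappa(u)\le e^{\kappa(u)}$, we have $K\ge I(u)-2$. ∎

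### B.4 Proof of the lower bound in Theorem 4.2

Choose $C_0$ so that $Mp\le\delta/2$ in (4). Extend each sample by further independent bits, and put $f_l=f$ for $l>T$.

In the ideal run, a worker starts each iteration of phase $j$ at *level* $j$. At level $l$ it is answered from $f_l$. It moves to level $l+1$ after querying a sample with $z[l]=1$.

The *null list* of a worker consists of the $M$ queries it would make if bit $j$ of every sample were zero. The adversary plays the search game on the null lists. A worker whose null list contains no mark follows that list. So, before the concession, the algorithm is again a searcher.

At the concession, let $g\ge1$ be the least integer such that at most $\delta N$ workers would get beyond level $j+g$. The adversary silences those workers, and the next phase is $j'=j+g+1$.

Given the lower bits, a worker at level $l$ follows a fixed list until it meets a sample with $z[l]=1$. It therefore passes level $l$ with conditional probability at most $Mp$. By Markov's inequality,
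$$\mathbb P(g>t)\le\frac{N(Mp)^t}{\delta N}\le2^{-t}\quad(t\ge1),\qquad\text{so}\qquad\mathbb E(j'-j)\le3 .$$

The event that a phase starts at $j'$, and the history until then, depend only on bits and hidden coordinates with index below $j'$. A query at level at most $l$ does not depend on $a_l$. Both arguments of Section B.2 therefore apply, with levels in place of phases in the second.

Let $T'=\lfloor T/36\rfloor$. The first $T'$ phases last at least $T'K/4$ iterations with probability at least $1/3$. They advance the phase index by $T$ or more with probability at most $1/12$. If $S<T'K/4$, the output thus has $\|\nabla\mathcal L\|>3\varepsilon$ with probability at least $1/3-1/12-1/12=1/6$. This misses the target. ∎

### B.5 Remaining proofs

#### B.5.1 Proof of Lemma 4.1

By conditioning on its coins, we may assume that the searcher is deterministic. We give three strategies, each of which survives some number $k$ of rounds with probability at least $1/2$. The lemma follows by taking the best one and $K=k+1$.

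**Strategy 1: no concealment.** Silence exactly the workers that hold marks, and concede if there are more than $\delta N$ of them. Each mark is independent of the play before its index is first submitted. So the expected number of distinct marked indices submitted in $k$ rounds is at most $kBp$.

A concession needs at least one such index, so $k=\lfloor1/(2pB)\rfloor$ works. With at most $r$ workers per index, it needs more than $\delta N/r$ of them, so $k=\lfloor\delta/(2rMp)\rfloor$ works.

**A posterior bound.** The other two strategies have a common form. The *degree* of an index is the number of workers holding it in the current round. Degrees sum to at most $B$. Given a threshold $D$, call a submitted index *heavy* if its degree exceeds $D$, and *light* otherwise.

The adversary concedes if a heavy index is marked. Otherwise it draws a *signal*, which determines a set $Q$ of workers. It concedes if $|Q|>\delta N$, and silences $Q$ otherwise.

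Fix a sequence of signals without a concession. It determines all the lists. Let $w(X)$ be its probability given the marks $X$, which is a product over rounds. Suppose that switching any one mark on multiplies $w$ by at most $\Lambda\ge1$. Write $X^{i}$ for $X$ with mark $i$ switched on. Then
$$\mathbb P(i\text{ is marked}\mid\text{signals})=\frac{p\,\mathbb E\,w(X^{i})}{\mathbb E\,w(X)}\le p\Lambda . \tag{5}$$
In any one round, marking a heavy index makes the factor zero, and marking an unsubmitted index has no effect. So only light indices need checking.

**Strategy 2: decoy samples.** Let $k=\lfloor\ln(1/p)/(4\ln A)\rfloor$. We may assume $k\ge1$. Set $D=\delta N/(16k)$. In each round, declare each light index a *decoy* independently with probability $q=1/(4A)$. The signal is the set $Y$ of light indices that are marked or decoys. The set $Q$ consists of the workers holding them.

When $Y$ is compatible with the marks, its probability has a factor $q$ for each unmarked member and a factor $1-q$ for each light non-member. Switching one mark on multiplies it by at most $4A$. By (5), the posteriors before rounds $1,\dots,k$ are at most $\pi=p(4A)^{k-1}$.

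A concession in a given round requires one of three events.

- A heavy index is marked. This has probability at most $(B/D)\pi=16kA\pi$.
- The degrees of the marked indices sum to more than $\delta N/2$. By Markov's inequality, this has probability at most $2A\pi$.
- The degrees of the decoys sum to more than $\delta N/2$. This sum has mean at most $\delta N/4$ and variance at most $D\delta N/4$. By Chebyshev's inequality, the probability is at most $1/(4k)$.

Since $18k^2\le18^k$ and $72A\le A^4$, the total over $k$ rounds is at most
$$\tfrac14+\tfrac14\cdot18k^2\,p\,(4A)^k\le\tfrac14+\tfrac14\,pA^{4k}\le\tfrac12 .$$

**Strategy 3: decoy workers.** Write $\kappa=\kappa(1/p)$, and set
$$\mu_0=(4\kappa)^4,\qquad\mu_{t+1}=e^{\mu_t},\qquad\lambda_t=\mu_t^{1/4}.$$
Then $\lambda_t\ge\max\{32,4/\delta,Bp\}$ and $\lambda_{t+1}\ge2\lambda_t$. In round $t+1$, use $D=\lambda_t^2$. The signal is $Q$ itself. It contains the set $\Gamma$ of workers holding marks, and each other worker independently with probability $\delta/4$.

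When $Q$ is compatible with the marks, its probability is $(\delta/4)^{|Q\setminus\Gamma|}(1-\delta/4)^{N-|Q|}$. Marking one more light index adds at most $D$ workers to $\Gamma$. It therefore multiplies this probability by at most $(4/\delta)^D\le\lambda_t^{\lambda_t^2}$. Moreover,
$$\lambda_t^{1+\lambda_t^2}\le e^{\lambda_t^4/4}=\lambda_{t+1}.$$
By induction and (5), every posterior before round $t+1$ is at most $\lambda_t/B$.

As before, a concession requires a marked heavy index, marked degrees summing to more than $\delta N/2$, or more than $\delta N/2$ decoy workers. If $\mu_t\le N$, the probabilities of these events sum to at most
$$\frac1{\lambda_t}+\frac{2\lambda_t}{\delta N}+\frac4{\delta N}\le\frac1{\lambda_t}+\frac{\lambda_t^2}N\le\frac2{\lambda_t}.$$

Let $k$ be the least index with $\mu_k>N$. The probability of conceding in the first $k$ rounds is at most $\sum_t2/\lambda_t\le1/8$. Since $\mu_0\le e^{e^\kappa}$,
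$$\log^*N\le\log^*\mu_k\le k+\log^*\kappa+2 .$$
Hence $k+1\ge I(1/p)-1$.

Finally, the four terms of $H(1/p)$ are at most $K$, $2K$, $4K$ and $2K$, so $H(1/p)\le9K$. ∎

#### B.5.2 Proof of Lemma B.1

**Only one noise term is active.** The function $r_j$ vanishes with all its derivatives if $|x_{j-1}|\le1/2$, or if $|x_i|>1/2$ for some $i\ge j$. At any point, this leaves at most one $j$.

The factor $1-\gamma(s_j)$ vanishes near any point with $s_j>1/2$. At the other points,
$$\|\nabla s_j\|^2=\sum_{i\ge j}\gamma'(x_i)^2\le2\|\gamma''\|_\infty s_j=O(1),$$
where the inequality holds because $\gamma\ge0$. The Hessian of $s_j$ is diagonal with bounded entries. Hence $\|\nabla r_j\|$ and $\|\nabla^2r_j\|$ are $O(1)$.

**Items 1 and 2.** The map $y(\theta)=\theta/\omega(\theta)$ has Jacobian $J=(\mathrm{Id}-yy^\top/R^2)/\omega$, with $\|J\|\le1$. Its second derivative has norm $O(1/R)$. Since $\|\nabla F\|\le R/10$, the chain rule bounds $\nabla^2\hat F$ by a constant. It does the same for the gradient and Hessian of $r_j(x(\theta))$.

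Item 2 follows because at most one $j$ contributes and $\mathbb E(z[j]/p-1)^2=1/p-1$. The bound on the gap holds because $\hat F(0)=F(0)$ and $\hat F\ge\inf F$.

**Item 3.** Let $g\in\mathbb R^{Td}$ have entry $\partial_jF(x(\theta))$ at position $a_j$ and zeros elsewhere. Then $\|g\|\le R/10$ and $\nabla\hat F=Jg+\theta/5$.

If $\|\theta\|\ge R$, then $\|\nabla\hat F\|\ge R/10$. Otherwise $\omega\le\sqrt2$. Choose $j$ with $|x_j|<1$ and $|\partial_jF|>1$. Coordinate $a_j$ of $\nabla\hat F$ then satisfies
$$\Big|\frac{\partial_jF-x_j\langle y,g\rangle/R^2}{\omega}+\frac{\omega x_j}5\Big|\ge\frac{0.9}{\sqrt2}-\frac{\sqrt2}5>\frac13 .\qquad∎$$
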